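# ON THE DEPTH AND THE DENOMINATORS OF CUT-OFF REPRESENTATIONS OF PIECEWISE LINEAR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A finite min-max expression can be rewritten by means of linear combinations and nested positive cut-offs, and with rational coefficients two levels of nesting are known to suffice. We study this representation when the coefficients are restricted. Let $R$ be a subring of the reals which contains 1 but not all rationals, and let $p$ be the least prime not invertible in $R$. We prove that $k$ levels with coefficients in $R$ suffice for every min-max expression in $d+1$ functions if $d\le 1+p+\dots+p^{k-1}$, and that they do not suffice for $\max(0,x_1,\dots,x_d)$ if $d>p^k-(p-1)^k$. This determines the worst-case depth over $R$ to within one level. It also shows that the least common denominator of a representation of this maximum with $k\ge2$ levels has logarithm between $(1/2+o(1))s$ and $(1+o(1))s$, as $s=d^{1/(k-1)}\to\infty$.

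**Keywords:** Piecewise linear functions, discrete maximum, positive cut-off, ReLU networks, polyhedral chains.

## 1. INTRODUCTION

The constraints and the exact penalty functions of disjunctive linear programming [1] are built from expressions

$$f=\min_{i\in I}\ \max_{j\in J_i}f_j .\tag{1.1}$$

Every continuous piecewise linear function on $\mathbb R^d$ has this form, with its own affine pieces as the $f_j$ [2]. Eremin's representation theorem [1, Theorem 2.1] says that the class $\mathbf F$ of such expressions is also generated by linear combinations and one nonlinear operation, the positive cut-off $g^+=\max(g,0)$. If $H_k$ denotes the functions obtained with at most $k$ nested cut-offs, the theorem reads $\mathbf F=\bigcup_kH_k$. For affine $f_j$, the class $H_k$ consists of the functions computed by ReLU networks with $k$ hidden layers.

The level $k$ that is needed depends on the coefficients allowed. The decisive example is

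$$M_d(x)=\max(0,x_1,\dots,x_d).\tag{1.2}$$

With integer coefficients it first appears at level $\lceil\log_2(d+1)\rceil$, while with rational coefficients it always lies in $H_2$. We describe the range between these two cases. If $p$ is the least prime not invertible in the ring of coefficients, we prove that the largest $d$ with $M_d\in H_k$ satisfies

$$1+p+\dots+p^{k-1}\ \le\ d\ \le\ p^k-(p-1)^k .\tag{1.3}$$

For fixed $k$ both sides have order $p^{k-1}$. For two levels and $d\ge3$ we show that the common denominator $\operatorname{lcm}(1,\dots,d-2)$ is sufficient, and that every prime up to $d/2$ is necessary.

The logarithmic construction is due to Arora et al. [3], and its optimality over the integers to Haase, Hertrich and Loho [4]. For the rings $\mathbb Z[1/N]$, Averkov, Hojny and Merkert [5] proved $d\le p^k-1$. For binary fractions, Bakaev et al. [6] reached $d=3^{k-1}+1$, where (1.3) gives $(3^k-1)/2$. After the computations in [7], Brunck, Hertrich, Rueß, Stade and Yehudayoff [8] proved $\mathbf F=H_2$ over the rationals; see also [9]. Their explicit construction divides by $(d+1)!$, and the necessary condition they draw from [5] concerns the primes up to about $\sqrt d$. Thus the results below strengthen both the known constructions and the known obstruction, and the obstruction now also covers irrational coefficients. We do not estimate the number of terms in the representations.

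## 2. σ-FUNCTIONS WITH RESTRICTED COEFFICIENTS

Let $f_1,\dots,f_n$ be real functions on an arbitrary set; we call them *generators*. Following [1], an expression (1.1) in the generators is called a *σ-function*. We say that it has *order at most $d$* if $n\le d+1$, or if all generators are affine functions on $\mathbb R^d$.

For an additive subgroup $R\subset\mathbb R$ containing 1, put

$$H_0(R)=\Big\{\sum_j\alpha_jf_j\ \Big|\ \alpha_j\in R\Big\},\qquad H_{k+1}(R)=\Big\{\sum_i\alpha_ig_i^+\ \Big|\ \alpha_i\in R,\ g_i\in H_k(R)\Big\},$$

all sums being finite. These are additive groups, and they increase with $k$ because $g=g^+-(-g)^+$. In statements about $M_d$ the generators are the coordinates together with any finite set of real constants.

**Theorem 2.1.** *Let $k\ge1$.*

1) *Let $q\ge2$ be an integer and $L=\operatorname{lcm}(1,\dots,q-1)$. If $d\le1+q+\dots+q^{k-1}$, then every σ-function of order at most $d$ belongs to $H_k(L^{-1}\mathbb Z)$.*

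2) *Let $R\subset\mathbb R$ be a ring containing 1, and let $p$ be a prime with $1/p\notin R$. If $d>p^k-(p-1)^k$, then $M_d\notin H_k(R)$.*

Part 1) is proved in Sections 3 and 4, and part 2) in Section 5. Taking $k=2$ and $q$ large in part 1) recovers the equalities $\mathbf F=\bigcup_k H_k$ of [1] and $\mathbf F=H_2$ of [8]. We first recall two known reductions [10, 11, 12].

**Lemma 2.1.**

1) *A σ-function of order at most $d$ is an integer combination of maxima of at most $d+1$ of its generators.*

2) *If $M_d\in H_k(R)$, then $M_d$ has such a representation without constants, and every σ-function of order at most $d$ belongs to $H_k(R)$.*

**Proof:** 1) The identity $\min_{i\in I}g_i=\sum_{\emptyset\ne T\subset I}(-1)^{|T|-1}\max_{i\in T}g_i$ turns (1.1) into an integer combination of maxima of generators. It remains to shorten a maximum of more than $d+1$ affine functions $l_i$ on $\mathbb R^d$.

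There are $\lambda_i$, not all zero, such that $\sum\lambda_i=0$ and $\sum\lambda_il_i$ is a nonnegative constant. Let $A$ and $B$ be the sets of indices with $\lambda_i>0$ and $\lambda_i<0$, respectively. At each point some $j\in B$ satisfies $l_j\le\max_{i\in A}l_i$. Pairing the subsets of $B$ that differ only in $j$, we obtain

$$\sum_{T\subset B}(-1)^{|T|}\max_{i\notin T}l_i=0 .$$

This expresses the full maximum through shorter ones.

2) The operation $g\mapsto\lim_{\lambda\to+\infty}g(\lambda x)/\lambda$ commutes with linear combinations and cut-offs, removes constants, and fixes $M_d$. Now use $\max(f_0,\dots,f_d)=f_0+M_d(f_1-f_0,\dots,f_d-f_0)$, with repetitions allowed, and apply 1). ∎

## 3. POLYHEDRAL CHAINS AND THEIR SUPPORT FUNCTIONS

From [8] we take the idea of coning chains of polytopes and recognizing the result by its boundary. There the calculation is made modulo lower-dimensional polytopes. We use the standard device of half-open polytopes instead. It gives exact identities, so that denominators do not accumulate from one dimension to the next.

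### 3.1. Preliminary remarks

For a convex polytope $P\subset\mathbb R^n$, let $[P]$ be its indicator function and $h_P(x)=\max_{y\in P}(x,y)$ its support function. The *direction space* of $P$ is the linear subspace parallel to its affine hull.

On the linear span $V$ of the functions $[P]$ there is a linear functional $\chi$, the Euler characteristic, with $\chi([P])=1$ for nonempty $P$ [13]. For $g\in V$ put

$$h(g)(x)=\int_{-\infty}^{+\infty}\Big(\chi\big(g\cdot[\{y\mid (x,y)\ge s\}]\big)-\chi(g)\,\mathbf 1_{s\le0}\Big)\,ds .\tag{3.1}$$

The map $h$ is linear, and $h([P])=h_P$.

**Lemma 3.1.** *Let $g\in V$ and $v\ne0$. Suppose that for every $y$ we have $g(y+\delta v)=g(y)$ for all small $\delta>0$. Then $\chi(g)=0$, and $h(g)(x)=0$ whenever $(x,v)\ge0$.*

**Proof:** Let $\pi$ be the projection along $v$. Taking the Euler characteristic on each line parallel to $v$ is a linear operation that sends $[P]$ to $[\pi P]$. Hence it preserves $\chi$. On each such line $g$ is a combination of indicators of half-open intervals, so the operation sends $g$ to zero. Thus $\chi(g)=0$.

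If $(x,v)\ge0$, the product of $g$ with the indicator in (3.1) satisfies the same hypothesis, and the integrand vanishes. ∎

An *$r$-chain* is a finite rational combination of oriented $r$-dimensional polytopes. Two chains are identified if their signed multiplicities agree almost everywhere in every $r$-dimensional affine plane. Besides the boundary $\partial$, we use two standard operations on chains [14, Section 4.1].

The *product* $ab$ is the image of $a\times b$ under addition $\mathbb R^n\times\mathbb R^n\to\mathbb R^n$. For polytopes, $PQ$ is the oriented Minkowski sum if their direction spaces are independent, and zero otherwise. The product is associative, its unit 1 is the origin, and

$$ab=(-1)^{\dim a\,\dim b}\,ba,\qquad \partial(ab)=(\partial a)b+(-1)^{\dim a}a\,\partial b .\tag{3.2}$$

The *cone* $Ka$ is the image of $[0,1]\times a$ under $(\lambda,y)\mapsto\lambda y$. Thus $KP$ is the oriented pyramid $\operatorname{conv}(\{0\}\cup P)$ if the affine hull of $P$ misses the origin, and zero otherwise. For $\dim a\ge1$,

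$$\partial Ka+K\partial a=a .\tag{3.3}$$

### 3.2. Negligible chains

Let $\mathbf v=(v_1,\dots,v_r)$, $r\ge1$, be an ordered basis of a subspace $U$. For a polytope $P$ with direction space $U$ define

$$P^{\mathbf v}=\{y\mid y+\delta v_1+\delta^2v_2+\dots+\delta^rv_r\in P\ \text{ for all small }\delta>0\}.$$

This is $P$ with some closed facets removed. A facet with outer normal $\nu$ is removed exactly when the first nonzero number among $(\nu,v_1),\dots,(\nu,v_r)$ is positive.

For oriented $P$ put $\omega_{\mathbf v}(P)=\pm h([P^{\mathbf v}])$, with the plus sign when $\mathbf v$ gives the orientation of $P$. For $r$-dimensional polytopes with another direction space put $\omega_{\mathbf v}(P)=0$. For small $\delta>0$ the curve in the definition avoids any given finite family of hyperplanes of $y+U$. Therefore $\omega_{\mathbf v}$ is a well-defined linear map from $r$-chains to functions.

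We call an $r$-chain $a$ *negligible* if $\omega_{\mathbf v}(a)=0$ for every independent $r$-tuple $\mathbf v$.

**Lemma 3.2.** *Let $P$ and $Q$ be oriented polytopes of positive dimension.*

1) *If $\mathbf v$ is a basis of the direction space of $P$, then $\omega_{\mathbf v}(P)$ equals $\pm h_P$ plus an integer combination of support functions of proper faces of $P$.*

2) *The difference between $P$ and a translate of $P$ is negligible.*

3) *The product $PQ$ is negligible.*

4) *Let $a$ be an $r$-chain, $r\ge2$, whose polytopes all have the same direction space. If $\partial a$ is negligible, then so is $a$.*

**Proof:** 1) Apply inclusion-exclusion to the removed facets.

2) Let $\pi$ be the projection along $v_1$, and let $\mathbf w=(\pi v_2,\dots,\pi v_r)$. The line over a point of $\pi P$, directed by $v_1$, meets $P$ in a segment $[\alpha,\beta]$. Its ends are Lipschitz functions of that point, so the terms $\delta^2v_2,\dots,\delta^rv_r$ move them only by $O(\delta^2)$. Hence $P^{\mathbf v}$ meets the line in $[\alpha,\beta)$ if the point belongs to $(\pi P)^{\mathbf w}$, and misses the line otherwise.

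By Lemma 3.1, $\chi([P^{\mathbf v}])=0$. A translation by $z$ changes $h(g)(x)$ by $\chi(g)\cdot(x,z)$, and 2) follows.

3) We may assume that the direction spaces are independent and that $\mathbf v$ is a basis of their sum. Project $\mathbf v$ to each summand and discard every vector that depends linearly on its predecessors. This gives bases $\mathbf v'$ and $\mathbf v''$. The rule for removing facets shows that $(P+Q)^{\mathbf v}=P^{\mathbf v'}+Q^{\mathbf v''}$. Support functions add under Minkowski sums, so bilinearity gives

$$h([(P+Q)^{\mathbf v}])=\chi([Q^{\mathbf v''}])\,h([P^{\mathbf v'}])+\chi([P^{\mathbf v'}])\,h([Q^{\mathbf v''}])=0 .$$

4) Let $\mathbf v$ be a basis of the common direction space $U$. For each hyperplane $W$ of $U$ not containing $v_1$, let $\mathbf v_W$ be the basis of $W$ obtained by projecting $v_2,\dots,v_r$ along $v_1$. Consider a polytope $P$ oriented by $\mathbf v$. For a facet $F$ with direction space $W$ write $F'=F^{\mathbf v_W}$.

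The projections of the lower facets of $P$ tile $\pi P$. Hence the corresponding sets $F'$ partition the set of endpoints $\alpha$ lying over $(\pi P)^{\mathbf w}$. The same holds for the upper facets and the endpoints $\beta$. Consequently

$$g=[P^{\mathbf v}]+\sum_{F\text{ upper}}[F']-\sum_{F\text{ lower}}[F']$$

is, on each line parallel to $v_1$, either zero or the indicator of $(\alpha,\beta]$.

In $\partial P$ the upper facets are oriented by the bases $\mathbf v_W$, and the lower facets oppositely. Applying Lemma 3.1 to $[P^{\mathbf v}]$ with $v_1$, and to $g$ with $-v_1$, we obtain

$$\omega_{\mathbf v}(P)(x)=\begin{cases}0,&(x,v_1)\ge0,\\ -\sum_W\omega_{\mathbf v_W}(\partial P)(x),&(x,v_1)\le0.\end{cases}$$

By linearity this holds with $a$ in place of $P$, which proves 4). ∎

## 4. REDUCTION OF A DISCRETE MAXIMUM TO SHORTER MAXIMA

Fix an integer $m\ge1$. For $S=\{s_0<\dots<s_r\}\subset\{1,\dots,n\}$ write $\dim S=r$ and

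$$S_i=S\setminus\{s_i\},\qquad S_{\le i}=\{s_0,\dots,s_i\},\qquad S_{\ge i}=\{s_i,\dots,s_r\}.$$

Let $c(S)$ be the oriented simplex whose vertices are the unit vectors $e_{s_0},\dots,e_{s_r}$. Its direction space $U_S$ consists of the vectors supported on $S$ with coordinate sum zero. Let $c'(S)\subset U_S$ be its translate by $-e_{s_r}$.

A *block* is an integer translate of a Minkowski sum of simplices $c(T)$, $\dim T\le m$, with independent direction spaces. Faces of blocks and nonzero products of blocks are blocks. The support function of a block has the form

$$g(x)=(z,x)+\sum_\nu\max_{i\in T_\nu}x_i,\qquad z\in\mathbb Z^n,\quad |T_\nu|\le m+1 .\tag{4.1}$$

By Lemma 3.2, 3), every block of dimension greater than $m$ is negligible.

Our aim is to replace $c(S)$, up to a negligible chain, by cones over blocks. The tools come from algebraic topology: Brown's twisting cochains [15], the cubes attached to a simplex by Adams [16] with the diagonal studied by Baues [17], and the convolution logarithm known from Eulerian idempotents [18]. We give the formulas that are needed.

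### 4.1. An integer system of chains

**Lemma 4.1.** *For every $S$ with $r=\dim S\ge1$ there is an $(r-1)$-chain $t(S)$, which is an integer combination of blocks lying in $U_S$, such that*

$$t(S)=1\ \ (r=1),\qquad t(S)=0\ \ (2\le r\le m),\qquad t(S)=-\partial c'(S)\ \ (r=m+1),\tag{4.2}$$

$$\partial t(S)=\sum_{i=1}^{r-1}(-1)^{i-1}\big(t(S_i)-t(S_{\le i})\,t(S_{\ge i})\big).\tag{4.3}$$

**Proof:** A *cochain* $u$ of degree $|u|$ assigns to each nonempty $S$ a chain of dimension $\dim S-|u|$. Chains of negative dimension, and values on the empty set, are zero. Define the usual cup product and differential by

$$(uv)(S)=\sum_{i=0}^r(-1)^{i|v|}u(S_{\le i})\,v(S_{\ge i}),$$

$$(Du)(S)=\partial u(S)-(-1)^{|u|}\sum_{i=0}^r(-1)^iu(S_i).$$

The product is associative, $D^2=0$, and $D(uv)=(Du)v+(-1)^{|u|}u\,Dv$. The unit takes the value 1 on singletons and 0 elsewhere.

Let $u(S)=c(S)$ for $\dim S\le m$, and $u(S)=0$ otherwise. Then $(Du)(S)=-\partial c(S)$ for $\dim S=m+1$, and $(Du)(S)=0$ in all other dimensions.

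Write $u=u_0+u_1$, where $u_0$ is the part supported on singletons. The cochain $u_0$ is invertible: its inverse takes $\{i\}$ to the point $-e_i$. Hence $u$ has the inverse

$$u^{-1}=u_0^{-1}\sum_{j\ge0}(-u_1u_0^{-1})^j ,$$

the sum being finite. The chains $(Du)(S)$ and $u^{-1}(S)$ are integer combinations of blocks whose points are supported on $S$ and have coordinate sum $1$ and $-1$, respectively.

Put $\tau=(Du)u^{-1}$. Then $\tau(S)$ is an integer combination of blocks in $U_S$. It vanishes for $r\le m$ and equals $-\partial c'(S)$ for $r=m+1$. Since $D(u^{-1})=-u^{-1}(Du)u^{-1}$, we have $D\tau=\tau\tau$, that is,

$$\partial\tau(S)=-\sum_{i=0}^r(-1)^i\tau(S_i)+\sum_{i=2}^{r-2}(-1)^i\tau(S_{\le i})\,\tau(S_{\ge i}).\tag{4.4}$$

Set $t(S)=\tau(S)$ for $r\ge2$, and $t(S)=1$ for $r=1$. For $r\ge3$, the terms $i=0$ and $i=r$ of the first sum in (4.4) are the product terms $i=1$ and $i=r-1$ in (4.3), and the remaining terms agree. For $r\le2$ both sides of (4.3) vanish. ∎

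### 4.2. Removing the products

We now remove the product terms from (4.3) by taking a logarithm. This is the only step that uses division.

**Lemma 4.2.** *For every $S$ with $r=\dim S\ge m+1$ there are $(r-1)$-chains $a_j(S)$, $j\ge1$, which are integer combinations of blocks lying in $U_S$, with the following properties.*

1) *$a_j(S)=0$ if $jm>r-1$, and $\partial a_j(S)=0$ if $jm=r-1$.*

2) *The chain $a(S)=\sum_{j\ge1}\frac{(-1)^{j-1}}{j}a_j(S)$ equals $-\partial c'(S)$ for $r=m+1$. For $r\ge m+2$ it satisfies*

$$\partial a(S)=-\sum_{i=0}^r(-1)^ia(S_i).\tag{4.5}$$

**Proof:** For any $S$ with $r\ge1$ consider the cube $[0,1]^{r-1}$, with coordinates indexed by $s_1,\dots,s_{r-1}$. Its faces are words $w$ in the letters $0,1,*$. The boundary is

$$\partial w=\sum_\nu(-1)^{\nu-1}(w^{\nu,1}-w^{\nu,0}),$$

where $w^{\nu,b}$ is obtained by replacing the $\nu$-th star by $b$.

Given $w$, delete from $S$ the elements marked 1. Cut the remaining sequence at the elements marked 0, each of which belongs to both adjacent pieces. Let $X_S(w)$ be the product of the chains $t$ of the pieces, taken from left to right. Its dimension is the number of stars in $w$. By (4.3) and (3.2), $\partial X_S(w)=X_S(\partial w)$, so $X_S$ is a chain map.

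Maps from faces to chains of the same dimension are multiplied by the cubical cup product

$$(XY)(w)=\sum_{A,B}\operatorname{sgn}(A,B)\,X(w^{B,0})\,Y(w^{A,1}).\tag{4.6}$$

Here $(A,B)$ runs over the partitions of the stars into two possibly empty sets, $w^{B,0}$ and $w^{A,1}$ denote the corresponding replacements, and $\operatorname{sgn}(A,B)$ is the sign of the shuffle. Formula (4.6) comes from the tensor power of the coassociative chain map

$$0\mapsto0\otimes0,\qquad 1\mapsto1\otimes1,\qquad *\mapsto0\otimes *+*\otimes1 .$$

Hence the product is associative, and a product of chain maps is a chain map. Its unit $\varepsilon$ equals 1 on vertices and 0 on other faces.

Put $Y_S=X_S-\varepsilon$. By (4.2), $Y_S$ vanishes on faces of dimension less than $m$. So the chain map $Y_S^j$ vanishes on faces of dimension less than $jm$. Define $a_j(S)$ as the value of $Y_S^j$ on the whole cube. This gives 1), and also $a(S)=t(S)=-\partial c'(S)$ for $r=m+1$.

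The chain $a(S)$ is the value on the whole cube of the chain map

$$\log X_S=\sum_{j\ge1}\frac{(-1)^{j-1}}jY_S^j .$$

Observe that $X_S^l=\sum_j\binom lj Y_S^j$ is a polynomial in the integer $l\ge0$, with constant term $\varepsilon$ and linear coefficient $\log X_S$.

Let $r\ge m+2$, so that $r\ge3$. We evaluate $\log X_S$ on the facets. On the facet where $s_i$ is marked 1, the map $X_S$ restricts to $X_{S_i}$, and the value is $a(S_i)$.

The facet where $s_i$ is marked 0 is the product of the cubes of $S'=S_{\le i}$ and $S''=S_{\ge i}$. On it,

$$X_S^l(w'0w'')=X_{S'}^l(w')\,X_{S''}^l(w'').$$

For $l=1$ this is the definition. It follows for all $l$ by induction, because the sign in (4.6) due to shuffling stars of $w'$ past stars of $w''$ is cancelled by the commutation sign in (3.2). Comparing linear coefficients gives

$$(\log X_S)(w'0w'')=(\log X_{S'})(w')\,\varepsilon(w'')+\varepsilon(w')\,(\log X_{S''})(w'').$$

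On the whole facet this equals $a(S_0)$ if $i=1$, equals $a(S_r)$ if $i=r-1$, and is zero otherwise. Therefore

$$\partial a(S)=\sum_{i=1}^{r-1}(-1)^{i-1}a(S_i)-a(S_0)-(-1)^ra(S_r),$$

which is (4.5). ∎

### 4.3. The reduction formula

**Lemma 4.3.** *For $\dim S\ge m+1$ the chain $b(S)=c(S)+Ka(S)$ is negligible.*

**Proof:** We use induction on $r=\dim S$. Let $r=m+1$. Since $c'(S)$ contains the origin, $Kc'(S)=0$, and (3.3) gives $Ka(S)=-c'(S)$. So Lemma 3.2, 2) applies.

For $r\ge m+2$, formulas (3.3) and (4.5) give

$$\partial b(S)=a(S)+\sum_{i=0}^r(-1)^ib(S_i).$$

The chain $a(S)$ is negligible, since it consists of blocks of dimension $r-1>m$. The chains $b(S_i)$ are negligible by induction. All polytopes of $b(S)$ have direction space $U_S$, so Lemma 3.2, 4) applies. ∎

**Theorem 4.1.** *Let $m\ge1$, $q\ge2$, $L=\operatorname{lcm}(1,\dots,q-1)$ and $n\le qm+2$. Then $L\max(x_1,\dots,x_n)$ is an integer combination of functions $g$ and $g^+$, with $g$ of the form (4.1).*

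**Proof:** Let $G$ be the group of these integer combinations. We show by induction on $r=\dim S$ that $L\max_{i\in S}x_i\in G$ for every nonempty $S$. This is clear for $r\le m$. Let $m+1\le r\le qm+1$.

By Lemma 4.2, a chain $a_j(S)$ with $j\ge q$ can be nonzero only when $j=q$ and $r=qm+1$. In that case it has zero boundary, so $\partial Ka_q(S)=a_q(S)$. This boundary consists of blocks of dimension $qm>m$. Hence $Ka_q(S)$ is negligible by Lemma 3.2, 4).

For a basis $\mathbf v$ of $U_S$, Lemma 4.3 now gives the exact identity

$$L\,\omega_{\mathbf v}(c(S))=\sum_{j=1}^{q-1}(-1)^j\,\frac Lj\ \omega_{\mathbf v}(Ka_j(S)).\tag{4.7}$$

Each $Ka_j(S)$ is an integer combination of pyramids over blocks with apex at the origin. A face of such a pyramid is the apex, a block $Z$, or $\operatorname{conv}(\{0\}\cup Z)$. Its support function is accordingly $0$, $h_Z$ or $h_Z^+$. By Lemma 3.2, 1), the right side of (4.7) belongs to $G$.

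By the same lemma, the left side is $\pm L\max_{i\in S}x_i$ plus an integer combination of the functions $L\max_{i\in T}x_i$ with $T\subsetneq S$. The latter belong to $G$ by induction. ∎

**Proof of Theorem 2.1, 1):** Put $m_k=1+q+\dots+q^{k-1}$, so that $m_{k+1}=qm_k+1$. By Lemma 2.1 it suffices to show that every maximum of at most $m_k+1$ generators belongs to $H_k(L^{-1}\mathbb Z)$.

For $k=1$ use $\max(f_1,f_2)=f_2+(f_1-f_2)^+$. Suppose the assertion holds for $k$, and substitute generators for the variables in Theorem 4.1 with $m=m_k$. Every function (4.1) then lies in $H_k(L^{-1}\mathbb Z)$. A maximum of at most $qm_k+2=m_{k+1}+1$ generators is a combination of the cut-offs $g^+$ and $(-g)^+$ of such functions, with coefficients in $L^{-1}\mathbb Z$. So it lies in $H_{k+1}(L^{-1}\mathbb Z)$. ∎

## 5. AN OBSTRUCTION MODULO A PRIME

The bounds in [4, 5] use the additivity of lattice volume modulo $p$ in dimensions that are powers of $p$. We replace volume by a polynomial-valued functional, the push-forward of piecewise polynomials used by Brion [19]. It allows the exponent $p^k$ to be used in a dimension smaller than $p^k$.

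Let $R\subset\mathbb R$ be a ring containing 1, and let $d\ge1$. Denote by $\mathcal P$ the set of differences $h_P-h_Q$, where $P,Q\subset\mathbb R^d$ are polytopes with vertices in $R^d$. It is an $R$-module, and it is closed under cut-offs because

$$(h_P-h_Q)^+=h_{\operatorname{conv}(P\cup Q)}-h_Q .$$

Let $A_s$ be the $R[x]$-module of functions generated by the products of at most $s$ elements of $\mathcal P$, so that $A_0=R[x]$. Then $A_sA_{s'}\subset A_{s+s'}$, and $A=\bigcup_sA_s$ is a commutative ring.

We need the following form of Brion's formula [13, Chapters 5 - 9]. To each full-dimensional polyhedral cone $C\subset\mathbb R^d$ with apex 0 one can assign a rational function $E_C(x)$, the exponential integral over the polar cone. This assignment is additive under subdivision into such cones. For every polytope $P$ and generic $x$,

$$\int_P\exp(x,y)\,dy=\sum_v\exp(x,v)\,E_{C(v)}(x).\tag{5.1}$$

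Here $dy$ is $d$-dimensional measure, $v$ runs over the vertices of $P$, and $C(v)$ is the cone on which $h_P=(\cdot,v)$.

**Lemma 5.1.** *There is an $R[x]$-linear map $\Phi:A\to R[x]$ such that $\Phi(A_{d-1})=0$ and, for $l\ge d$, $\Phi(M_d^{\,l})$ is the sum of all monomials of degree $l-d$.*

**Proof:** For $f\in A$, subdivide $\mathbb R^d$ into cones $C$ on each of which $f$ equals a polynomial $f_C$, and put

$$\Phi(f)=\sum_Cf_CE_C .$$

By additivity this does not depend on the subdivision. So $\Phi$ is an $R[x]$-linear map into the rational functions. Formula (5.1) for a point gives $\Phi(1)=0$.

Let $P_1,\dots,P_l$ have vertices in $R^d$, and let $h_{P_i}=(\cdot,v_{i,C})$ on the cones $C$ of a common subdivision. For positive $\lambda_1,\dots,\lambda_l$, formula (5.1) gives

$$\int_{\lambda_1P_1+\dots+\lambda_lP_l}\exp(x,y)\,dy=\sum_CE_C(x)\exp\Big(\sum_i\lambda_i(x,v_{i,C})\Big).\tag{5.2}$$

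The right side is an entire function of $\lambda$, and its coefficient at $\lambda_1\cdots\lambda_l$ is $\Phi(h_{P_1}\cdots h_{P_l})$. If $\sum P_i$ has dimension less than $d$, this coefficient is zero.

Otherwise we compute the left side by a fine mixed subdivision [20]. Triangulate the convex hull of the sets $P_i\times\{e_i\}\subset\mathbb R^d\times\mathbb R^l$ without new vertices, and take sections with the last $l$ coordinates fixed. For all positive $\lambda$ this tiles $\sum\lambda_iP_i$ by cells $\sum\lambda_iT_i$, where the tuples $(T_1,\dots,T_l)$ do not depend on $\lambda$. Each $T_i$ is a simplex spanned by vertices of $P_i$, the direction spaces are independent, and the dimensions $r_i$ add up to $d$.

Let $\Sigma_r=\{\xi\in\mathbb R^r\mid\xi\ge0,\ \sum\xi_j\le1\}$, and parametrize $T_i$ by an affine map $y_i$ on $\Sigma_{r_i}$. The integral over the cell is

$$\gamma\prod_{i=1}^l\lambda_i^{r_i}\int_{\Sigma_{r_i}}\exp\big(\lambda_i(x,y_i(\xi))\big)\,d\xi ,$$

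where $\gamma$ is the absolute value of a determinant of edge vectors, so $\gamma\in R$. The coefficient of $\lambda_i$ in the $i$-th factor is $(x,v)$ if $T_i$ is a point $v$, is 1 if $r_i=1$, and is 0 if $r_i\ge2$.

Hence $\Phi(h_{P_1}\cdots h_{P_l})\in R[x]$. It vanishes for $l<d$, because then every cell has some $r_i\ge2$. By linearity, $\Phi(A)\subset R[x]$ and $\Phi(A_{d-1})=0$.

Finally, $M_d$ is the support function of $\Sigma_d$. Formula (5.2) for this single polytope and Dirichlet's integral give

$$\sum_l\frac{\lambda^l}{l!}\Phi(M_d^{\,l})=\int_{\lambda\Sigma_d}\exp(x,y)\,dy=\sum_{\alpha\in\mathbb Z_{\ge0}^d}\frac{\lambda^{|\alpha|+d}\,x^\alpha}{(|\alpha|+d)!}.$$

Comparison of coefficients proves the last assertion. ∎

For a prime $p$ put

$$\mu_k(t)=\sum_{j=0}^{k-1}\binom tj(p-1)^j .$$

Then $\mu_0(t)=0$ and $\mu_k(k)=p^k-(p-1)^k$. The identity $\sum_{i=0}^{t-1}\binom ij=\binom t{j+1}$ gives

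$$\mu_{k+1}(t)=1+(p-1)\sum_{i=0}^{t-1}\mu_k(i).\tag{5.3}$$

**Lemma 5.2.** *Let the generators be $x_1,\dots,x_d$, and let $f\in H_k(R)$. Then $f^{p^t}\in A_{\mu_k(t)}+pA$ for every $t\ge0$.*

**Proof:** All the classes $H_k(R)$ lie in $\mathcal P$. We use induction on $k$. For $k=0$ the function $f$ is linear, and its powers lie in $A_0$.

Let $f=\sum_\nu\alpha_\nu g_\nu^+$ with $g_\nu\in H_k(R)$. In the ring $A$,

$$f^{p^t}\equiv\sum_\nu\alpha_\nu^{p^t}(g_\nu^+)^{p^t}\pmod{pA}.$$

For each $g=g_\nu$ we have the pointwise identity

$$(g^+)^{p^t}=g^+\,g^{p^t-1}=g^+\prod_{i=0}^{t-1}\big(g^{p^i}\big)^{p-1}.$$

Here $g^+\in A_1$, and $g^{p^i}\in A_{\mu_k(i)}+pA$ by induction. By (5.3) the product lies in $A_{\mu_{k+1}(t)}+pA$. ∎

**Proof of Theorem 2.1, 2):** Suppose that $M_d\in H_k(R)$. By Lemma 2.1 we may remove the constants. Setting surplus variables to zero, we may assume

$$d=p^k-(p-1)^k+1\le p^k .$$

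Lemma 5.2 with $t=k$ gives $M_d^{\,p^k}\in A_{d-1}+pA$. By Lemma 5.1, the sum of all monomials of degree $p^k-d$ then belongs to $pR[x]$. Thus $1\in pR$, contrary to the assumption. ∎

## 6. THE LEAST DEPTH AND THE LEAST DENOMINATOR

For $d\ge1$ let $\kappa(R,d)$ be the least $k$ with $M_d\in H_k(R)$. By Lemma 2.1, this is also the least level that serves for all σ-functions of order at most $d$. In particular, for a ring $R$ it is the worst-case depth of the continuous piecewise linear functions on $\mathbb R^d$ whose gradients lie in $R^d$.

**Theorem 6.1.** *Let $R\subset\mathbb R$ be a ring containing 1 but not $\mathbb Q$, and let $p$ be the least prime with $1/p\notin R$. Put $k=\lceil\log_p((p-1)d+1)\rceil$. Then*

$$k-1\le\kappa(R,d)\le k .$$

*Moreover, $\kappa(R,d)=k$ whenever $d>p^{k-1}-(p-1)^{k-1}$.*

**Proof:** The number $k$ is the least integer with $d\le1+p+\dots+p^{k-1}$. All positive integers less than $p$ are invertible in $R$, so Theorem 2.1, 1) with $q=p$ gives $\kappa\le k$.

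Since $M_d$ is not affine, $\kappa\ge1$. If $k\ge3$, then $d>p^{k-2}$, and Theorem 2.1, 2) excludes the level $k-2$. If $k\ge2$ and the additional condition holds, the same theorem excludes the level $k-1$. ∎

For $p=2$ the additional condition always holds. Thus the value $\lceil\log_2(d+1)\rceil$, found in [4] for the integers, is exact over every real ring not containing $1/2$, for example over the real algebraic integers. For odd $p$ and $j\ge1$, the maximum of $p^j$ numbers needs exactly $j+1$ levels, where the lower bound in [5] is $j$.

Now let $N_k(d)$ be the least positive integer $N$ such that $M_d\in H_k(N^{-1}\mathbb Z)$.

**Theorem 6.2.** *Let $k\ge2$, $d\ge3$ and $s=d^{1/(k-1)}$. Then, with $p$ running over the primes,*

$$\prod_{p\le s/2}p\ \le\ N_k(d)\ \le\ \operatorname{lcm}(1,\dots,\lceil s\rceil-1),$$

*and $N_2(d)\le\operatorname{lcm}(1,\dots,d-2)$. Consequently, as $s\to\infty$, uniformly in $k$,*

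$$\big(\tfrac12+o(1)\big)\,s\ \le\ \ln N_k(d)\ \le\ (1+o(1))\,s .$$

**Proof:** The upper bounds follow from Theorem 2.1, 1) with $q=\lceil s\rceil$ and, for $k=2$, with $q=d-1$.

If $p\le s/2$, then

$$p^k-(p-1)^k<kp^{k-1}\le k\,2^{1-k}d\le d .$$

By Theorem 2.1, 2), such a prime is invertible in $\mathbb Z[1/N_k(d)]$, so it divides $N_k(d)$. The asymptotic form follows from the prime number theorem. ∎

**Remark.** For odd $p$, Theorem 2.1 does not decide whether $M_d\in H_k(R)$ in the range $1+p+\dots+p^{k-1}<d\le p^k-(p-1)^k$. This is the source of the uncertainty of one level in Theorem 6.1. The first such case is the maximum of six numbers with two levels and binary fractions as coefficients.
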